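# Learning a Polynomial Perturbation Squares the Worst-Case Cost of Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing the input of a language model can make it extrapolate, and recent work proposes to learn the perturbation together with the model. We determine what this learning costs in a model with continuous contexts. A context has content coordinates, uniform on a torus, and a domain coordinate, which is confined to an interval during training. The perturbation adds standard Gaussian noise to the domain coordinate and moves the content along a drift curve. The base model is unrestricted.

As the extrapolation distance $t$ grows and the target error vanishes, a known drift gives a worst-case error amplification of $t^{(1+o(1))m}$, for an explicit $m$. If the drift is learned among polynomials of any fixed positive degree, the amplification is $t^{(2+o(1))m}$. If it may contain a ReLU unit, the amplification is infinite. For a fixed class with analytic dependence on content and bounded polynomial drifts, consider $n$ observations and distance $(\log n)^\gamma$, where $0<\gamma<1/2$. Learning the drift changes the minimax error from $n^{-(1-2\gamma)/2+o(1)}$ to $n^{-(1-2\gamma)/(2+4\gamma)+o(1)}$. The proofs use a Schwarz lemma with an unknown phase and a construction from Padé approximants.

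## 1 Introduction

A perturbed language model predicts the next token from a randomly displaced context. Averaging over the displacement links predictions at unseen contexts to predictions on the training data, however irregular the base model is. Cen et al. (2026b) developed this idea for a fixed perturbation. Cen et al. (2026a) then proposed to learn a context-dependent perturbation of the embeddings, driven by a low-dimensional Gaussian latent variable. They observed out-of-domain gains and studied convergence of their estimator to a set of stationary points.

Their theory does not address predictions outside the training domain, and there is a specific obstacle to doing so. An analysis of a fixed perturbation compares two models that share it. Their difference is then smoothed by the same perturbation. A learned perturbation need not be identifiable, so the fitted model and the true model can be smooth along different curves. Their difference need not be smooth in any direction. It is not even clear that exact agreement on the training domain forces agreement elsewhere.

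We resolve this question in the continuous model of Section 2, where Gaussian noise in a domain coordinate is coupled to the content through a drift. We make three contributions.

(i) **A guarantee for learned perturbations.** We bound out-of-domain error by in-domain error for any two models with polynomial drifts of bounded degree (Theorem 1). The bound does not depend on the base models, the drift coefficients, the content dimension or the vocabulary. It does not require the drift to be estimated correctly.

(ii) **The exact price of learning.** As the distance grows and the target error vanishes, the logarithm of the worst-case error amplification is asymptotically twice as large for a learned drift as for a known one (Theorem 2). The factor is two for every fixed positive degree. A single ReLU unit in the learned drift makes the amplification infinite (Proposition 1).

(iii) **Matching statistical bounds.** For correctly specified models, we obtain the worst-case sample complexity of finite families (Theorem 3) and the minimax rates over a fixed analytic class (Theorem 4). Both are sharp to first order in the exponent. In the analytic class, learning the drift costs a power of the sample size.

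### 1.1 Related Works

**Perturbation and extrapolation.** Embedding noise is used in fine-tuning by Jain et al. (2024). Shen and Meinshausen (2025) showed that noise added before a monotone link can yield extrapolation in distributional regression. Cen et al. (2026b) adapted their notion of extrapolation uncertainty to language models. It is the largest disagreement between two models that agree on the training support and share a perturbation. Our criterion allows approximate agreement and different perturbations. We know of no earlier matching bounds on the cost of learning the perturbation.

**Stable analytic continuation.** With a known drift, our problem reduces to continuing one entire function from an interval. Demanet and Townsend (2019) and Batenkov et al. (2019) give near-optimal results for problems of this kind. Our known-drift bound uses the same classical ideas and serves as a benchmark. The learned-drift bounds are the new part.

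Several other theories informed the proofs. Cross theorems concern functions analytic in different directions (Siciak, 1969). The Turán–Nazarov inequality controls exponential sums uniformly in their frequencies (Nazarov, 1993). Removing an exponential factor by a Wronskian is standard in value distribution theory (Hayman, 1964). The need to carry a phase through regions of large modulus is familiar from phase retrieval (Grohs and Rathmair, 2019).

**Adaptive estimation.** Moduli of continuity govern minimax estimation of functionals (Donoho and Liu, 1991), and moduli between classes govern adaptation (Cai and Low, 2005). We compute such a modulus for the union, over drifts, of the classes of perturbed models.

## 2 Methodology

**Model.** An embedded context is $x=(z,v)$. Here $z\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ is its content and $v\in\mathbb R$ is its domain coordinate. A base model $P$ is any Borel map from contexts to probability vectors on a finite vocabulary $\mathcal V$, with $|\mathcal V|\ge2$. A drift is a Borel function $g:\mathbb R\to\mathbb R^d$. The perturbation and the resulting next-token distribution are
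$$
T_g(w\mid z,v)=\big(g(v+w)-g(v),\,w\big),\qquad
F_{P,g}(x)=\mathbb E\,P\big(x+T_g(w\mid x)\big),
$$
where $w\sim\mathcal N(0,1)$.

This has the form proposed by Cen et al. (2026a). For a polynomial drift of degree at least two, the perturbation is nonlinear in $w$ and depends on the context.

Further noise applied after $T_g$ can be absorbed into $P$. Hence linear drifts cover every additive Gaussian perturbation whose domain component has variance at least one. To see this, regress the content component on the domain component. Some lower bound on this variance is needed, since unrestricted models without noise cannot extrapolate.

**Error criterion.** Let $|\cdot|$ be the Euclidean norm and $dz$ the uniform probability measure. Define
$$
\|F-\tilde F\|_v^2=\int|F(z,v)-\tilde F(z,v)|^2dz,\qquad
\|F-\tilde F\|_{\rm in}^2=\frac12\int_{-1}^1\|F-\tilde F\|_v^2\,dv .
$$
These are the excess Brier scores in domain $v$ and on the training domain. The *amplification* of a class $\mathcal F$ is
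$$
\mathcal A(\mathcal F;t,\delta)=\frac{\delta}{\inf\{\|F-\tilde F\|_{\rm in}:F,\tilde F\in\mathcal F,\ \|F-\tilde F\|_t\ge\delta\}} .
$$
Thus $\delta/\mathcal A$ is the in-domain accuracy needed to guarantee accuracy $\delta$ in domain $t$.

**Estimation.** We observe $n$ independent pairs $(X_i,Y_i)$, with $Y_i\sim F(X_i)$. In the *known* case, the estimator is told the true drift. In the *learned* case, it knows only a class containing the true model. We label these cases $\nu=1$ and $\nu=2$, respectively.

## 3 Theoretical Guarantees

The following assumptions define our setting. The proofs are in Appendix B.

**Assumption 1 (Design).** Training contexts are uniform on $\mathbb T^d\times[-1,1]$. Test contexts are $(z,t)$, with $z$ uniform and $t\ge1$.

**Assumption 2 (Learned drifts).** In the learned case, each coordinate of the drift is a real polynomial of degree at most $k$, for a fixed $k\ge1$.

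Write $\mathcal F_g^{\rm known}$ for the class of all models with a given Borel drift $g$. Write $\mathcal F_k^{\rm learn}$ for the class of all models satisfying Assumption 2. Neither class restricts the base model. For $s\ge t^2/2$, put
$$
h_t(s)=\frac s2\log\frac{2s}{et^2}+\frac{t^2}4 .
$$
This function increases from $0$ to $\infty$. For $0<\delta<1$, define $m=m(t,\delta)$ by $h_t(m)=\log(1/\delta)$.

**Theorem 1 (Transfer inequality).** *Under Assumptions 1–2, there is a constant $C$, depending only on $k$, such that for every $t\ge1$ and every integer $N\ge\max\{C,(t+1)^2/2\}$,*
$$
\|F-\tilde F\|_t\le(Ct)^{\nu N}\|F-\tilde F\|_{\rm in}+N^Ce^{-h_t(N)} .
$$
*Here $\nu=1$ if $F,\tilde F\in\mathcal F_g^{\rm known}$, and $\nu=2$ if $F,\tilde F\in\mathcal F_k^{\rm learn}$.*

The theorem applies to any training procedure whose output stays in the class. Letting $N\to\infty$ shows that two models in $\mathcal F_k^{\rm learn}$ with zero in-domain distance have zero distance at every $t\ge1$, even if their drifts differ. For fixed $t$ and in-domain error $\varepsilon\to0$, taking $N\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$ gives test error at most $\varepsilon^{1-o(1)}$.

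Our main result shows that the exponent $\nu N$ is sharp.

**Theorem 2 (The price of learning).** *Under Assumptions 1–2, let $t\to\infty$ and $\delta\to0$, at any relative speed. Then, uniformly in $d$, $\mathcal V$ and $g$,*
$$
\mathcal A(\mathcal F_g^{\rm known};t,\delta)=t^{(1+o(1))m},\qquad
\mathcal A(\mathcal F_k^{\rm learn};t,\delta)=t^{(2+o(1))m}.
$$
*The second formula also holds if only linear drifts are allowed, with any positive bound on their slopes.*

Thus uncertainty about one slope already incurs the full price. Adding nonlinear, context-dependent terms of bounded degree costs nothing more to first order. When $\log(1/\delta)=o(t^2)$, we have $m\sim t^2/2$. In that regime, learning shortens the distance reachable at a given in-domain accuracy by a factor $\sqrt2+o(1)$.

The factor two has a simple source. An unknown drift multiplies each Fourier mode of the content by an unknown phase. The squared modulus and a Wronskian remove this phase. Both are quadratic in the model, so continuing them requires twice the polynomial degree. Padé approximants show that this doubling cannot be avoided.

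We next turn to sample sizes. Let $n_\nu(D,t,\delta)$ be the least $n$ with the following property. For every family of at most $2^D$ pairs $(P,g)$ with polynomial drifts of degree at most $k$, some estimator in case $\nu$ satisfies $\mathbb E\|\widehat F-F\|_t^2\le\delta^2$ throughout the family. For example, $D$ may be the number of bits in the trainable weights.

**Theorem 3 (Sample complexity).** *Under Assumptions 1–2, let $t\to\infty$ and $\delta\to0$. Uniformly over integers $1\le D<d$,*
$$
n_1(D,t,\delta)=\frac D{\delta^2}\,t^{(2+o(1))m},\qquad
n_2(D,t,\delta)=\frac D{\delta^2}\,t^{(4+o(1))m}.
$$
*Maximum marginal likelihood attains both upper bounds, which do not require $D<d$.*

The gap also appears in a single smooth class that does not change with $n$. Fix $d$, $\mathcal V$ and $k$. Let $\mathcal S$ consist of the pairs $(P,g)$ satisfying two conditions. The drift has degree at most $k$ and coefficients in $[-1,1]$. For every $v$ and $\xi\in\mathbb Z^d$, the Fourier coefficient of $P(\cdot,v)$ at $\xi$ has norm at most $e^{-|\xi|_1}$.

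**Theorem 4 (Rates of convergence).** *Under Assumption 1, fix $0<\gamma<1/2$ and let $t=(\log n)^\gamma$. As $n\to\infty$,*
$$
\inf_{\widehat F}\sup_{\mathcal S}\big(\mathbb E\|\widehat F-F\|_t^2\big)^{1/2}=
\begin{cases}
n^{-\frac{1-2\gamma}{2}+o(1)}&\text{if the drift is known},\\[3pt]
n^{-\frac{1-2\gamma}{2+4\gamma}+o(1)}&\text{if the drift is learned}.
\end{cases}
$$

At $\gamma=1/4$, for instance, the exponent falls from $1/4$ to $1/6$. The proof shows that the in-domain error is at most $n^{-1/2+o(1)}$ in both cases. The loss therefore does not show up in the in-domain rate.

Finally, some restriction on the learned drift is necessary.

**Proposition 1 (ReLU drifts).** *Under Assumption 1, for every $t>1$ there are two models with $\|F-\tilde F\|_{\rm in}=0$ and $\|F-\tilde F\|_t=1$. One has zero drift, and the other has a drift consisting of one ReLU unit.*

Either drift, if known, would give the guarantee of Theorem 1. The failure comes from having to choose between them.

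## 4 Concluding Remarks

In our model, a learned polynomial perturbation supports extrapolation even when it cannot be identified. Its worst-case amplification is the square of that for a known perturbation, to first order in the exponent. Proposition 1 shows that a guarantee for general ReLU perturbation networks would need further assumptions.

These results concern one next-token prediction, continuous contexts and correctly specified models. They do not cover discrete prefix sets or the convergence of a particular training algorithm. Our benchmark is the correct perturbation, so the results do not favor a fixed but incorrect perturbation over a learned one.

---

# Supplement

## A Additional Theoretical Results

Theorem 2 extends to several latent variables and, for small linear drifts, to nonperiodic content.

**Proposition 2 (Other designs).** *The two formulas of Theorem 2 hold in each of the following settings, with the norms defined by the corresponding context distributions.*

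(i) *The domain coordinate and the standard Gaussian latent variable lie in $\mathbb R^r$, for a fixed $r$. Learned drifts have total degree at most $k$. The training value of $v$ is uniform on the ball of radius $2$, and its test value has norm $t$.*

(ii) *The domain coordinate is scalar and the content has law $\mathcal N(0,I_d)$ on $\mathbb R^d$. All drifts have the form $g(v)=Av$ with $|A|\le\bar a$, where $\bar a>0$ tends to zero.*

## B Auxiliary Results and All the Proofs

For an entire function $f$, write $M_s(f)=\max_{|u|\le s}|f(u)|$ and $f^*(u)=\overline{f(\bar u)}$. The norms $\|f\|_2$ and $\|f\|_\infty$ are taken on $I=[-1,1]$, with the uniform probability measure. Constants denoted by $C$ may change between occurrences.

For a polynomial $Q$ of degree less than $J$, the inequalities of Nikolskii, Markov and Bernstein give
$$
\|Q\|_\infty\le J\|Q\|_2,\qquad \|Q'\|_\infty\le J^2\|Q\|_\infty,\qquad M_s(Q)\le(3s)^J\|Q\|_\infty\quad(s\ge1);\tag{1}
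$$
see Borwein and Erdélyi (1995). If $M_R(f)\le1$ and $S$ is the Taylor polynomial of $f$ of degree less than $J$, Cauchy's estimate gives
$$
|f(u)-S(u)|\le\frac{|u/R|^J}{1-|u/R|}\qquad(|u|<R).\tag{2}
$$

### B.1 Lemmas with proofs

**Lemma 1 (One function).** *Let $R\ge108$, $M_R(f)\le1$, and let $J\ge1$ be an integer. For $1\le|u|\le R$,*
$$
|f(u)|\le|u|^J\max\{R^{-J},\,36^J\|f\|_2\}.
$$

*Proof.* Apply (1) and (2) to the Taylor polynomial of degree less than $2J$. This gives
$$
M_1(f)\le2J9^J\|f\|_2+6J9^JR^{-2J}\le\tfrac12\,36^J\|f\|_2+\tfrac12R^{-J}.
$$
Now apply the maximum principle to $f(u)/u^J$ on $1\le|u|\le R$. ∎

**Lemma 2 (Circles of large modulus).** *Suppose $N\ge1$ is an integer, $M_R(f)\le1$, $12s\le R$ and $M_s(f)\ge(s/R)^{2N}$. For all $r\in[s/2,s]$ outside a set of measure at most $s/8$,*
$$
\min_{|u|=r}|f(u)|\ge C^{-N}M_s(f),
$$
*where $C$ is absolute.*

*Proof.* We use Cartan's minimum modulus theorem (Levin, 1996, Lecture 11). It states that if $|f(0)|=1$, then $\log|f|\ge-C\log M_{2ea}(f)$ on $|u|\le a$, outside discs whose radii sum to at most $a/32$.

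The maximum principle for $f(u)/u^{2N}$ gives $M_{12s}(f)\le12^{2N}M_s(f)$. Apply Cartan's theorem to $f/M_s(f)$ with $a=2s$, centered at a point attaining $M_s(f)$. The larger disc lies in $|u|\le12s$, since $1+4e<12$. The circles $|u|=r$ meeting an exceptional disc have radii in a set of measure at most $s/8$. ∎

The next lemma is the main step of the upper bound. It places no bound on the coefficients of $q$.

**Lemma 3 (A Schwarz lemma with an unknown phase).** *For each $k$ there is a constant $C_0$ with the following property. Let $t\ge1$, let $N$ be an integer, and suppose $\max\{C_0,t+1\}\le R\le N$. Let $f_1,f_2$ be entire, let $q$ be a real polynomial of degree at most $k$, and put $G=f_1-e^{iq}f_2$. Then*
$$
|G(t)|\le(C_0t)^{2N}\|G\|_2+N^{C_0}(t/R)^N\max_jM_R(f_j).
$$

*Proof.* In this proof, $C$ depends only on $k$. We choose constants $K_1$, $K$ and $C_0$ sufficiently large, in that order. Put $\varepsilon=(KtR)^{-N}$. By homogeneity, it suffices to prove
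$$
\max_jM_R(f_j)\le1,\quad\|G\|_2\le\varepsilon
\quad\Longrightarrow\quad |G(t)|\le N^C(t/R)^N.\tag{3}
$$
Indeed, the general case follows on dividing by $\max\{M_R(f_1),M_R(f_2),\|G\|_2/\varepsilon\}$.

Let $M=\|f_1\|_2$. Since $q$ is real, $|\|f_2\|_2-M|\le\varepsilon$. If $M\le(72R)^{-N}$, then both norms are at most $(36R)^{-N}$, and Lemma 1 gives (3). We may therefore assume $M>(72R)^{-N}$. Then
$$
\varepsilon/M\le(72/K)^N,\qquad M/2\le\|f_j\|_2\le2M,\qquad M_1(f_j)\le C^NM,\tag{4}
$$
where the last bound follows from Lemma 1.

*Step 1: two quadratic expressions are small on $I$.* Define
$$
B=f_1f_1^*-f_2f_2^*,\qquad W=f_1'f_2-f_1f_2'-iq'f_1f_2 .
$$
On the real line, $|B|\le|G|(|f_1|+|f_2|)$. Direct differentiation gives $e^{iq}W=f_1G'-f_1'G$.

The Taylor polynomial of $f_j$ of degree less than $3N$ has error at most $2(2/R)^{3N}\le\varepsilon$ on $|u|\le2$. Its derivative therefore has error at most $\varepsilon$ on $I$. By (1),
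$$
\|f_j\|_\infty+\|f_j'\|_\infty\le N^CM.\tag{5}
$$

Put $\Omega=1+\|q'\|_\infty$, and divide $I$ into intervals of half-length $h=1/\lceil\Omega\rceil$. By (1), $|q'|\le C\Omega$ on $|u|\le5$. Hence $|\operatorname{Im}q|\le C$, and so $|G|\le C$, on the disc of radius $4h$ about each midpoint.

Expand $G$ about that midpoint to degree less than $N^2$. Since $\varepsilon\ge N^{-3N}$, the error on the disc of radius $2h$ is at most $C2^{-N^2}\le\varepsilon$. The error in the derivative on the interval is at most $\varepsilon/h$. Apply the first two inequalities of (1), rescaled to each interval, and sum the squares. We obtain $\|G'\|_2\le N^C\Omega\varepsilon$. Consequently,
$$
\|B\|_2\le N^CM\varepsilon,\qquad\|W\|_2\le N^C\Omega M\varepsilon.\tag{6}
$$

*Step 2: the phase cannot vary too quickly.* By (5), $|f_1|\ge M/2$ on an interval $I'\subset I$ of length $N^{-C}$. Rescaling (1) to $I'$ gives $\|q'\|_\infty\le N^C\|q'\mathbf 1_{I'}\|_2$, because $q'$ has degree less than $k$.

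On $I$ we also have $|f_1|\le|f_2|+|G|$. The definition of $W$, together with (5) and (6), now gives
$$
(\Omega-1)M^2\le N^C\|q'f_1^2\|_2\le N^C(M^2+\Omega M\varepsilon).
$$
Since $\varepsilon/M\le2^{-N}$, it follows that $\Omega\le N^C$.

*Step 3: continuation of $B$ and $W$.* Put $\rho=R(1-1/N)$. Then $\rho\ge t$ and $(\rho/R)^{2N}\ge1/16$. Cauchy's estimate, (1) and Step 2 give $M_\rho(W)\le N^C$. Also $M_\rho(B)\le2$.

We have $M\varepsilon\ge R^{-4N}$, since $R\ge72K$. Lemma 1, at radius $\rho$ and with $J=4N$, therefore gives
$$
M_1(W)\le C^NM\varepsilon.\tag{7}
$$
Define
$$
\eta=\max\{R^{-2N},\,K_1^NM\varepsilon\}.
$$
Use Lemma 1 with $J=2N$ outside the unit disc, and (7) inside it. For $K_1$ large enough,
$$
|W(u)|\le N^C\eta|u|^{2N}\quad(\tfrac12\le|u|\le\rho),\qquad |B(t)|\le N^C\eta t^{2N}.\tag{8}
$$

*Step 4: the ratio is close to one on a small circle.* Let $U=e^{iq}f_2/f_1$. Away from the zeros of $f_1f_2$,
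$$
U-1=-G/f_1,\qquad U'/U=-W/(f_1f_2).\tag{9}
$$
Lemma 2 applies to both $f_j$ with $s=1$, because $M/2\ge R^{-2N}$. Thus $|f_1|,|f_2|\ge C^{-N}M$ on $|u|=r$, for a set of $r\in[1/2,1]$ of measure at least $1/4$. Since $\|G\|_2\le\varepsilon$, one of these radii satisfies $|G(r)|\le3\varepsilon$. Fix it.

Integrate (9) around this circle, starting from the real point $r$. By (7) and (4),
$$
|U(u)-1|\le C^N\varepsilon/M\qquad(|u|=r).\tag{10}
$$

*Step 5: the ratio is close to one wherever $f_1f_2$ is large.* For $1\le|u_0|\le\rho$, put
$$
\lambda=\frac{|f_1(u_0)f_2(u_0)|}{\eta|u_0|^{2N}} .
$$
We claim that there is $c=c(k)\ge1$ such that
$$
\lambda\ge2N^c\quad\Longrightarrow\quad
|U(u_0)-1|\le N^c/\lambda,\qquad |G(u_0)f_2(u_0)|\le N^c\eta|u_0|^{2N}.\tag{11}
$$
The two conclusions are equivalent by (9).

Let $Q$ be the Taylor polynomial of $f_1f_2$ of degree less than $N^2$. For $|u|\le\rho$, (2) gives
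$$
|Q(u)-f_1(u)f_2(u)|\le N|u/R|^{N^2}\le|u/R|^{2N}\le\eta|u|^{2N}.
$$
The rational function $\mathcal R(u)=Q(u)/(\eta u^{2N})$ therefore has modulus at most $17$ on $|u|=\rho$. On the other hand, $|\mathcal R(u_0)|\ge\lambda-1>17$.

A nonconstant rational function is a branched covering of the sphere. The ray $\{s\mathcal R(u_0):s\ge1\}$ thus lifts to a simple path starting at $u_0$. This path cannot meet $|u|=\rho$. Since $\mathcal R$ is bounded on $r\le|u|\le\rho$, the path reaches $|u|=r$. Stop it at the first such point $u_1$. Along the path,
$$
|f_1(u)f_2(u)|\ge(\lambda-2)\eta|u|^{2N}.\tag{12}
$$

The path lies in the real algebraic curve
$$
\operatorname{Im}\{\overline{\mathcal R(u_0)}\,Q(u)\,\bar u^{2N}\}=0.
$$
The defining polynomial is nonzero by the open mapping theorem, and has degree at most $2N^2$. Almost every line therefore meets the path at most $2N^2$ times. Crofton's formula bounds its length by $CRN^2\le N^C$. By (8), (9) and (12), $\log U$ changes by at most $N^C/\lambda$ along it.

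At the endpoint $u_1$, (12) and (4) give $\lambda\le C^NM^2/\eta\le(C/K_1)^NM/\varepsilon$. For $K_1$ large enough, (10) then gives $|U(u_1)-1|\le1/\lambda$. This proves (11).

*Step 6: conclusion.* First suppose $\eta=R^{-2N}$, and take $u_0=t$. If $\lambda<2N^c$, then (8) gives
$$
|G(t)|^2\le2|B(t)|+4|f_1(t)f_2(t)|\le N^C(t/R)^{2N}.
$$
Otherwise $|U(t)-1|\le1/2$. Since $q(t)$ is real, this implies $|G(t)|\le|f_1(t)|/2\le|f_2(t)|$. Now (11) gives $|G(t)|^2\le N^c(t/R)^{2N}$. Thus (3) holds in both cases.

It remains to consider $\eta=K_1^NM\varepsilon>R^{-2N}$. In this case,
$$
1\ge M>\Big(\frac{Kt}{K_1R}\Big)^N.
$$
Taking $K\ge48K_1$ ensures $R\ge48t$ and $M/2\ge(2t/R)^{2N}$. Lemma 2, with $s=2t$, gives a circle of radius between $t$ and $2t$ on which $|f_1|,|f_2|\ge C^{-N}M$. At each of its points,
$$
\lambda\ge\frac{M}{(CK_1)^N\varepsilon t^{2N}}\ge\Big(\frac{K^2}{CK_1^2}\Big)^N\ge2N^c .
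$$
By (11), on this circle,
$$
|G|\le(CK_1)^N\varepsilon t^{2N}=(CK_1/K)^N(t/R)^N\le(t/R)^N.
$$
The maximum principle gives (3). ∎

The last two lemmas construct the lower bounds. In both, fix $0<\theta<1/4$, let $m=m(t,\delta)$, and put $R=\sqrt{2m}\ge t$. For large $t$, choose an even integer $N$ with
$$
(1-2\theta)m\le N\le(1-\theta)m.
$$

**Lemma 4 (Peak functions).** *The following holds for all $\kappa>0$ sufficiently small in terms of $\theta$. Let $p$ be monic of degree $N$, with all zeros in $|u|\le\kappa t$, and suppose $p(-u)=p^*(u)$. Define real $a,b$ by $aR+ib=p'(R)/p(R)$, and set*
$$
\Phi(u)=\frac{p(u)}{|p(R)|}\exp\{-a(u^2-R^2)/2-ibu\}.
$$
*Then $0<aR^2\le2N$, $|b|\le N/R$, and*
$$
|\Phi(u)|\le e^{(1-\theta/2)(\operatorname{Im}u)^2/2}\quad(u\in\mathbb C),\qquad
|\Phi(t)|\ge\delta^{1-\theta/2}.\tag{13}
$$

*Proof.* The constants in this proof are absolute. Write the zeros as $R\zeta_j$, with $|\zeta_j|\le\kappa$. Since $Rp'(R)/p(R)=\sum_j(1-\zeta_j)^{-1}$, we have $aR^2=N(1+O(\kappa))$ and $bR=O(\kappa N)$. Put
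$$
\Lambda(\zeta)=\log|\zeta|+\tfrac12(1-\operatorname{Re}\zeta^2),\qquad
E(\zeta)=N^{-1}\log|\Phi(R\zeta)|-\Lambda(\zeta).
$$
On $|\zeta|\ge1/4$, the function $E$ is harmonic and bounded in absolute value by $C\kappa(1+|\zeta|^2)$. By the choice of $a$ and $b$, its value and gradient vanish at $1$. Interior estimates near $1$, and the preceding bound elsewhere, give $|E(\zeta)|\le C\kappa|\zeta-1|^2$ on this region.

Let $y=\operatorname{Im}\zeta$ and suppose $\operatorname{Re}\zeta\ge0$. Then
$$
\Lambda(\zeta)\le y^2-\tfrac12(|\zeta|-1)^2,\qquad
|\zeta-1|^2\le2(|\zeta|-1)^2+4y^2.
$$
For small $\kappa$, it follows that $\Lambda+E\le(1+C\kappa)y^2$ when $|\zeta|\ge1/4$. The symmetry $|\Phi(-\bar u)|=|\Phi(u)|$ covers the left half-plane. On $|\zeta|=1/4$ we have $\Lambda<-1/2$, so the maximum principle gives $|\Phi(R\zeta)|\le1$ inside that circle. Since $N/R^2\le(1-\theta)/2$, the first bound in (13) follows.

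For real $s\in[t,R]$,
$$
(\log|\Phi|)''(s)=-\operatorname{Re}\sum_j(s-R\zeta_j)^{-2}-a
\ge-(1+C\kappa)N(s^{-2}+R^{-2}).
$$
The value and slope of $\log|\Phi|$ vanish at $R$. Integrating twice gives $\log|\Phi(t)|\ge(1+C\kappa)N\Lambda(t/R)$. Finally, $m\Lambda(t/R)=-h_t(m)=\log\delta$, which proves the second bound. ∎

**Lemma 5 (Hard pairs).** *There is $C=C(\theta)$ with the following property. For $t\ge C$, $\delta\le1/C$ and $\nu\in\{1,2\}$, there are models $F_1,F_2$ supported on two tokens, with both probabilities in $[1/4,3/4]$, such that*
$$
\|F_1-F_2\|_t\ge6\delta,\qquad
\sup_{z,\,|v|\le2}|F_1-F_2|\le\delta(C/t)^{\nu(1-2\theta)m}.\tag{14}
$$
*For $\nu=1$, their base models do not depend on $z$, so any common drift may be used.*

*For $\nu=2$, any integer $\ell\ge1$ may be prescribed. The drifts are then $A_jve_1$ with $|A_j|\le Cm/(t\ell)$. The base probabilities of the first token are $\frac12+\operatorname{Re}\{e^{i\ell z_1}c_j(v)\}$, with $|c_j|\le C\delta^{\theta/2}$.*

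*Proof.* We specify each model by the probability of its first token. For $\Phi$ from Lemma 4, define
$$
\psi(v)=\mathbb E\,\Phi(v+iw'),\qquad\tau=3\delta/|\Phi(t)|,
$$
where $w'$ is a standard Gaussian independent of $w$. By (13), $|\psi|\le\sqrt{2/\theta}$ and $\tau\le3\delta^{\theta/2}$. Thus $\tau|\psi|\le1/4$ for small $\delta$. The law of $w+iw'$ is rotation invariant, so the mean value property gives
$$
\mathbb E\,\psi(v+w)=\Phi(v).\tag{15}
$$

For $\nu=1$, take $p(u)=u^N$. Then $\Phi$ and $\psi$ are real on the real line. The base models $\frac12\pm\tau\psi(v)$ produce $\frac12\pm\tau\Phi(v)$. Since $|\Phi(v)/\Phi(t)|\le(2e/t)^N$ for $|v|\le2$, (14) follows.

For $\nu=2$ and $\omega>0$, take the rescaled numerator of the diagonal Padé approximant to the exponential:
$$
p(u)=\sum_{j=0}^N\binom Nj\frac{(N+j)!}{N!}\frac{u^{N-j}}{(i\omega)^j}.
$$
As $N$ is even, $p(-u)=p^*(u)$. Repeated integration by parts gives Hermite's identity
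$$
e^{i\omega v}p^*(v)-p(v)=\frac{(i\omega)^{N+1}}{N!}\int_0^vs^N(v-s)^Ne^{i\omega s}\,ds.
$$
The beta integral therefore gives, for real $v$,
$$
|e^{i\omega v}p^*(v)-p(v)|\le(\omega/N)^{N+1}|v|^{2N+1}.\tag{16}
$$

We next locate the zeros $u_j$ of $p$. In the variable $x=i\omega u$, the polynomial $(i\omega)^Np(u)$ is the monic Laguerre polynomial with parameter $\alpha=-2N-1$. The monic Laguerre recurrence is
$$
L_{j+1}=(x-2j-\alpha-1)L_j-j(j+\alpha)L_{j-1}.
$$
The zeros of $L_N$ are thus the eigenvalues of a tridiagonal matrix. Its diagonal entries have modulus at most $2N$, and its off-diagonal entries have modulus $\sqrt{j(2N+1-j)}\le N+1/2$. Gershgorin's theorem gives $|u_j|\le5N/\omega$.

Fix $\kappa\le1/10$ as in Lemma 4. That lemma applies for all $\omega\in[5N/(\kappa t),10N/(\kappa t)]$. Over this interval, the continuous function
$$
\omega t-2\sum_j\arg(t-u_j)
$$
increases by at least $5N/\kappa-2\pi N>2\pi$. We can therefore choose $\omega$ so that $e^{i\omega t}p^*(t)=-p(t)$.

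Put $\beta_1=b$, $\beta_2=\omega-b$, $\psi_1=\psi$ and $\psi_2=\bar\psi$. Take the base models and slopes
$$
P_j=\tfrac12+\tau\operatorname{Re}\{e^{i(\ell z_1+\beta_jv)}\psi_j(v)\},\qquad A_j=-\beta_j/\ell .
$$
They satisfy the stated size bounds. The $j$th perturbation leaves $\ell z_1+\beta_jv$ unchanged. By (15),
$$
F_j=\tfrac12+\tau\operatorname{Re}\{e^{i\ell z_1}G_j(v)\},\qquad
G_1=e^{ibv}\Phi,\quad G_2=e^{i(\omega-b)v}\Phi^* .
$$
Our choice of $\omega$ gives $G_2(t)=-G_1(t)$. Hence $\|F_1-F_2\|_t=\tau|G_1(t)-G_2(t)|=6\delta$. For $|v|\le2$, (16) gives
$$
\frac{|G_1(v)-G_2(v)|}{|\Phi(t)|}
\le\frac{2^{2N+1}(\omega/N)^{N+1}e^{at^2/2}}{((1-\kappa)t)^N}\le(C/t)^{2N}.
$$
This proves (14). ∎

### B.2 Proofs of theorems and propositions

**Proof of Theorem 1.** Let $\varphi$ be the standard Gaussian density. We have
$$
F_{P,g}(z,v)=\int P\big(z-g(v)+g(s),s\big)\varphi(s-v)\,ds.
$$
Index Fourier coefficients by $\alpha=(\xi,y)\in\mathbb Z^d\times\mathcal V$, and let $P_\alpha(s)$ be the coefficient of $P(\cdot,s)$. The coefficient of $F(\cdot,v)$ is $e^{-i\xi\cdot g(v)}\Phi_\alpha(v)$, where
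$$
\Phi_\alpha(u)=\int P_\alpha(s)e^{i\xi\cdot g(s)}\varphi(s-u)\,ds
$$
is entire. Parseval's identity and Minkowski's inequality give
$$
\Big(\sum_\alpha|\Phi_\alpha(u)|^2\Big)^{1/2}\le\int|\varphi(s-u)|\,ds=e^{(\operatorname{Im}u)^2/2}.\tag{17}
$$
The same holds for $\tilde F$. With $q_\alpha=\xi\cdot(g-\tilde g)$,
$$
\|F-\tilde F\|_v^2=\sum_\alpha|\Phi_\alpha(v)-e^{iq_\alpha(v)}\tilde\Phi_\alpha(v)|^2.\tag{18}
$$

Put $f_\alpha(u)=e^{u^2/4}\Phi_\alpha(u)$, and define $\tilde f_\alpha$ likewise. Then $\sum_\alpha|f_\alpha(u)|^2\le e^{|u|^2/2}$. Let $R=\sqrt{2N}$. Cauchy's formula on the circle of radius $R(1+1/N)$, followed by the Cauchy–Schwarz inequality, gives
$$
\sum_\alpha M_R(f_\alpha)^2\le(N+1)^2e^{N+3}.
$$

If the drifts coincide, apply Lemma 1 with $J=N$ to $f_\alpha-\tilde f_\alpha$, after normalizing. In the learned case, apply Lemma 3 to $f_\alpha$, $\tilde f_\alpha$ and $q_\alpha$. Taking the $\ell^2$ norm over $\alpha$ yields
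$$
e^{t^2/4}\|F-\tilde F\|_t\le(Ct)^{\nu N}\|F-\tilde F\|_{\rm in}+N^Ce^{N/2}(t/R)^N.
$$
The result follows because $e^{N/2-t^2/4}(t/R)^N=e^{-h_t(N)}$. ∎

**Proof of Theorem 2.** Fix $0<\theta<1/4$ and take $N=\lceil(1+\theta)m\rceil$. This is admissible in Theorem 1 for large $t$. For $s\ge m$, we have $h_t'(s)=\frac12\log(2s/t^2)\ge\frac12\log(s/m)$. Hence
$$
h_t(N)\ge\log(1/\delta)+\theta^2m/6.
$$
Since $m\ge t^2/2\to\infty$, Theorem 1 eventually gives
$$
\|F-\tilde F\|_t\le t^{\nu(1+2\theta)m}\|F-\tilde F\|_{\rm in}+\delta/2.\tag{19}
$$
Together with Lemma 5, this shows
$$
(t/C)^{\nu(1-2\theta)m}\le\mathcal A\le2t^{\nu(1+2\theta)m}.
$$
As $\theta$ is arbitrary, both formulas follow. Taking $\ell$ large in Lemma 5 makes the slopes as small as required. ∎

**Proof of Theorem 3.** Let $\widehat F$ maximize the likelihood over the family. In the known case, restrict the maximum to members with the true drift.

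Probability vectors satisfy $\sum_y\sqrt{p_y\tilde p_y}\le1-|p-\tilde p|^2/8$. Apply Markov's inequality to the square root of each likelihood ratio and take a union bound. This gives
$$
\mathbb P(\|\widehat F-F\|_{\rm in}^2>s)\le2^De^{-ns/8}.
$$
Thus $\mathbb E\|\widehat F-F\|_{\rm in}^2\le16D/n$, and (19) proves the upper bounds.

For the lower bounds, we use Assouad's method (Tsybakov, 2009). Divide the range of $z_{D+1}$ into $D$ equal arcs. For $\sigma\in\{1,2\}^D$, let the base model on the $j$th arc be the $\sigma_j$th base model of Lemma 5, with $z_j$ in place of $z_1$.

If $\nu=1$, use zero drift throughout. If $\nu=2$, give coordinate $j\le D$ the slope $A_{\sigma_j}$ and all other coordinates slope zero. The perturbation preserves the arcs, so the resulting model equals the corresponding copy of $F_{\sigma_j}$ on the $j$th arc.

Both token probabilities lie in $[1/4,3/4]$. By (14), changing one $\sigma_j$ gives a Kullback–Leibler divergence between the samples of at most
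$$
\frac{4n\delta^2}{D}(C/t)^{2\nu(1-2\theta)m}.
$$
If this is at most $1/2$, Pinsker's inequality shows that every test for $\sigma_j$ errs with probability at least $1/4$ under the uniform prior.

Given any estimator, test $\sigma_j$ by choosing the nearer alternative on the $j$th arc in domain $t$. An error contributes at least $(3\delta)^2/D$ to the squared loss. The average risk is therefore at least $9\delta^2/4>\delta^2$. Since $\theta$ is arbitrary, the lower bounds follow. ∎

**Proof of Theorem 4.** Put $\delta=n^{-a}$ for a fixed $a>0$. Solving $h_t(m)=a\log n$ gives
$$
m\sim\frac{2a\log n}{(1-2\gamma)\log\log n},\qquad t^m=n^{2a\gamma/(1-2\gamma)+o(1)}.
$$
Consequently,
$$
\delta t^{-\nu m}=n^{-a/(2a_\nu)+o(1)},\qquad
a_1=\frac{1-2\gamma}2,\quad a_2=\frac{1-2\gamma}{2+4\gamma}.\tag{20}
$$

For the upper bound, we first estimate $F$ in-domain. Its Fourier modes with $|\xi|_1>\log^2n$ have total norm $o(1/n)$. Each remaining coefficient $e^{-i\xi\cdot g(u)}\Phi_\alpha(u)$ is bounded by $e^{C\log^2n}$ on $|u|\le2$. By (2), polynomials of degree $\lceil\log^3n\rceil$ approximate these coefficients on $I$ with total error $o(1/n)$.

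The resulting approximation space has dimension $(\log n)^{O(1)}$. Estimate the coefficients of $F$ in an orthonormal basis of this space by sample averages. The mean squared in-domain error is at most $(\log n)^{O(1)}/n$.

Now choose a model $\widehat F$ in $\mathcal S$ nearest to this estimate, up to $1/n$, using the true drift in the known case. By the triangle inequality, its root mean squared in-domain error is at most $n^{-1/2+o(1)}$. If $a<a_\nu$ and $\theta$ is small, (19) and (20) bound its test risk by $n^{-a}$ for large $n$.

For the lower bound, take $a>a_\nu$ and use Lemma 5. When $\nu=1$, the pair with zero drift belongs to $\mathcal S$. When $\nu=2$, choose $\ell=\lceil Cm/t\rceil=o(\log n)$. The slopes then lie in $[-1,1]$, and $C\delta^{\theta/2}\le e^{-\ell}$ for large $n$. Hence this pair also belongs to $\mathcal S$.

For small $\theta$, (14) and (20) show that the Kullback–Leibler divergence between the two samples tends to zero. Their test distance is at least $6\delta$. The two-point version of the preceding testing argument gives minimax risk at least $\delta$. Letting $a$ approach $a_\nu$ from each side completes the proof. ∎

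**Proof of Proposition 1.** For a drift $g$, let the base probability of the first of two tokens be $\frac12+\frac12\cos(z_1-g_1(v))$. The perturbation preserves $z-g(v)$, so $F=P$. Compare the drifts
$$
g=0,\qquad\tilde g(v)=\frac{\pi\max\{v-1,0\}}{t-1}\,e_1.
$$
The models coincide for $|v|\le1$. At $v=t$, their difference is $(\cos z_1,-\cos z_1)$, which has norm one. ∎

**Proof of Proposition 2.** The proof of Theorem 1 uses the models only through (17), (18) and the degree of $q_\alpha$.

(i) Let $v_0$ be the test value, with $|v_0|=t\ge4$. Consider the lines through $v_0$ that meet the unit ball. On each, take the segment of length two centered at the point nearest the origin. This segment lies in the training ball.

The directions of these lines have measure of order $t^{1-r}$. The Jacobian of polar coordinates about $v_0$ is of order $t^{r-1}$ on the segments. Hence, on some segment, the mean squared error is at most $C_r\|F-\tilde F\|_{\rm in}^2$.

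Parametrize that line by arc length from the midpoint of its segment. Formulas (17) and (18) hold along it, and learned phases still have degree at most $k$. The test point is at a distance $t'\in[1,t]$. Both terms in Theorem 1 increase with the distance up to $\sqrt{2N}$, so the upper bounds follow. For the lower bounds, apply Lemma 5 to the coordinate $v\cdot v_0/t$, which lies in $[-2,2]$ during training.

(ii) Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$. Then $\sqrt{\varphi_d(z)}\,F(z,v)=\Psi(z-Av,v)$, where
$$
\Psi(z,u)=\sqrt{\varphi_d(z+Au)}\int P(z+As,s)\varphi(s-u)\,ds.
$$
The square root is extended to complex $u$ as the exponential of a quadratic. Thus $\Psi$ is entire in $u$, and
$$
\|\Psi(\cdot,u)\|_{L^2(\mathbb R^d)}\le e^{\lambda^2(\operatorname{Im}u)^2/2},\qquad\lambda^2=1+\bar a^2/2.
$$
Take the Fourier transform in $z$ and rescale $v$ by $\lambda$. Plancherel's theorem gives (17) and (18), with integrals in place of sums. Theorem 1 therefore holds with $\lambda t$ in place of $t$ on its right-hand side and an extra factor $\sqrt\lambda$.

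Since $h_{\lambda t}(\lambda^2m)=\lambda^2h_t(m)$, we have $m(\lambda t,\delta)\le\lambda^2m(t,\delta)$. The upper bounds follow because $\lambda\to1$.

For the lower bounds, use Lemma 5, taking $\ell$ large enough that $|A_j|\le\bar a$. Its in-domain bound is pointwise. Its squared test distance changes by a factor $1+O(e^{-2\ell^2})$ under Gaussian content, so it still exceeds $\delta^2$ for large $\ell$. ∎
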